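# Nonconvex Clients under Average Second-order Similarity: Nearly Tight Round Complexity for Arbitrary Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many communication rounds $n$ nodes need to minimize a $\mu$-strongly convex average of possibly nonconvex functions with $\delta$-average second-order similarity. For strongly convex components, $O(\sqrt{\delta/\mu})$ rounds are known to halve the optimality gap. We prove that $\tilde\Omega(n^{1/4}\sqrt{\delta/\mu})$ rounds are necessary in general. The bound is information-theoretic: each node knows its whole function, has unlimited computing power, and may broadcast any message of length polynomial in the dimension. We also give an algorithm that uses $O(n^{1/4}\sqrt{\delta/\mu}/\log n)$ rounds. For quadratic components, even indefinite ones, the dependence on $n$ disappears.

## 1 Introduction

Communication is often the main cost of distributed learning, and similarity between local datasets is a standard way to reduce it. We consider

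$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where node $1$ is the master and nodes $2,\dots,n$ are clients. The objective is $\mu$-strongly convex, and the components have $\delta$-average second-order similarity (AveSS). Write $\kappa=\delta/\mu$.

Khaled and Jin [2] solved (1) with $\tilde O(n+n^{3/4}\sqrt\kappa)$ messages when every $f_i$ is strongly convex. Lin, Han, Ye and Zhang [1] reached this bound with no convexity of the components, and nearly matched it from below for a class of linear-span algorithms. In their model, component convexity does not affect the number of messages.

Less is known about parallel rounds. Acc-S-DANE [4] uses $\tilde O(\sqrt\kappa)$ rounds but requires strongly convex components. Without them, the best published bound we know of is $\tilde O(n^{1/4}\sqrt\kappa)$. It follows from [3] and the observation in [1] that each single component is $\sqrt n\delta$-similar to $f$.

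A lower bound for gradient or proximal oracles would not explain this gap. A client that knows its function could convexify it, list all its stationary points, or send a sketch of it. Indeed, we show that one such operation removes the factor $n^{1/4}$ for quadratics. We therefore ask:

> Can clients with unlimited computation and arbitrary messages make up for their own nonconvexity?

In general they cannot.

### 1.1 Main Contributions

Table 1 compares our results with earlier ones.

- Our main result is a lower bound of $\tilde\Omega(n^{1/4}\sqrt\kappa)$ rounds for all randomized protocols, with no span or oracle restriction (Theorem 4.5). The message length enters only through its logarithm. Even for $\delta=\mu$, where strongly convex clients need $O(1)$ rounds, $\Omega(n^{1/4}/\log^3 n)$ rounds are necessary.
- We improve the upper bound by a factor $\log n$ (Theorem 3.2). If the components have negative curvature at most $\rho\in[\delta,\sqrt n\delta]$, both bounds are $\sqrt{\rho/\mu}$ up to logarithms.
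- We show that indefinite quadratics need only $\tilde O(\sqrt\kappa)$ rounds (Proposition 3.3). Hence no quadratic instance can give our lower bound.

**Table 1.** Rounds under AveSS for relative accuracy $\varepsilon$. The last row has $\varepsilon=1/2$, $\mathrm{poly}(d)$-bit messages and the dimension $d_0$ of Theorem 4.5.

| Method/Reference | Rounds | Restriction |
|---|---|---|
| AccSVRS [1] | $O((n+n^{3/4}\sqrt\kappa)\log\frac1\varepsilon)$ | none |
| AccExtragradient [3] | $O(n^{1/4}\sqrt\kappa\log\frac1\varepsilon)$ | none |
| Acc-S-DANE [4] | $O(\sqrt\kappa\log\frac1\varepsilon)$ | strongly convex $f_i$ |
| **Theorem 3.2** | $O(\frac{n^{1/4}}{\log n}\sqrt\kappa\log\frac1\varepsilon)$ | none |
| **Proposition 3.3** | $O(\sqrt\kappa\log\frac1\varepsilon)$ | quadratic $f_i$ |
| Lower bound [5, 6] | $\Omega(\sqrt\kappa\log\frac1\varepsilon)$ | span-type algorithms |
| **Lower bound (Theorem 4.5)** | $\Omega(n^{1/4}\sqrt\kappa/\log^3(n\kappa))$ | none |

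### 1.2 Related Work

**Optimization under similarity.** Corrected local subproblems originate in DANE [7]. The convex analyses under AveSS in [4, 8, 18] assume convex components, and [4] lists weaker assumptions as future work. Wang [5] studies capped participation and records a gap for nonconvex clients, which equals $n^{1/4}$ at full participation. Our algorithm combines the DANE correction with Güler's accelerated proximal method [9], randomized debiasing of proximal points as in [10], and acceleration under strong growth [11]. Its final averaging step follows [8].

**Lower bounds.** The multi-round bounds of [1, 5, 6] restrict which vectors a node may form, and the unrestricted bound of [6] concerns one round. The bounds of [13, 14] allow general algorithms but only oracle access. We use Nesterov's chain [12], with flat links and random directions as in [13]. We also use round elimination [15], in the multiparty form with decoy instances of [16], and a direct-sum step in the spirit of [17]. The new ingredient is a nonconvex link that makes a false continuation of the chain exactly indistinguishable from the true one, while preserving AveSS.

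## 2 Preliminaries

**Notation.** Norms are Euclidean or spectral, $x_*$ minimizes $f$, and $f_*=f(x_*)$. We write $\mathrm{prox}_g^{\gamma}(x)=\arg\min_y\{g(y)+\|y-x\|^2/(2\gamma)\}$ and $s_+=\max\{s,0\}$. The letter $C$ denotes universal constants that may change between occurrences. TV is total variation distance.

**Definition 2.1.** Differentiable functions $f_i$ satisfy $\delta$-AveSS if, for all $x,y$,
$$\frac1n\sum_{i=1}^n\|\nabla(f_i-f)(x)-\nabla(f_i-f)(y)\|^2\le\delta^2\|x-y\|^2 .$$

For $C^2$ functions, integration along segments shows that this follows from $\frac1n\sum_i\|\nabla^2(f_i-f)(x)v\|^2\le\delta^2\|v\|^2$ for all $x,v$.

**Definition 2.2.** A function $g$ is $\rho$-almost convex if $g+\frac\rho2\|\cdot\|^2$ is convex.

Under AveSS, each $\nabla(f_i-f)$ is $\sqrt n\delta$-Lipschitz. If $f$ is convex, every $f_i$ is therefore $\sqrt n\delta$-almost convex [1].

## 3 Algorithm and Theory

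We work under the assumption of [1].

**Assumption 1.** The $f_i$ satisfy $\delta$-AveSS, and $f$ is $\mu$-strongly convex, where $\delta\ge\mu>0$.

In this section, a round lets each node broadcast one vector. Suppose every $f_i$ is $\rho$-almost convex, and set
$$\beta=2\rho+48\delta,\qquad q=\Big\lfloor\log_6\frac{\beta}{8\delta}\Big\rfloor,\qquad\lambda=\frac{256\beta}{(q+1)^2},\qquad\tau=\frac14\sqrt{\frac\mu\lambda}.$$
For an anchor $w$, let $F_i^w=f_i+\langle\nabla f(w)-\nabla f_i(w),\cdot\rangle$.

### 3.1 One Refinement Step

A local proximal step makes a relative error of order $\delta/\beta$, and nonconvexity can multiply this error by a constant at each later step. A node can therefore take $q$ steps before it must communicate.

**Algorithm 1: Refine$(x,w)$**

1. The nodes broadcast $\nabla f_i(w)$. Node $i$ forms $G_i=F_i^w+\frac\lambda2\|\cdot-x\|^2$.
2. Starting from $y_{i,-1}=y_{i,0}=w$, node $i$ computes, for $0\le t<q$,
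$$y_{i,t+1}=\mathrm{prox}_{G_i}^{1/\beta}\Big(y_{i,t}+\tfrac{t-1}{t+2}(y_{i,t}-y_{i,t-1})\Big).$$
3. The nodes broadcast $y_{i,q}$ and return the average.

**Lemma 3.1.** Let $p=\mathrm{prox}_f^{1/\lambda}(x)$. Then $\|\mathrm{Refine}(x,w)-p\|\le\frac14\|w-p\|$.

### 3.2 The Accelerated Method

**Algorithm 2.** Start from $y=z=x_0$ and repeat the following $\lceil2\tau^{-1}\log(2/\varepsilon)\rceil$ times.

1. Set $x=w_0=(y+\tau z)/(1+\tau)$. Draw $N\ge1$ with $\mathbb P(N=t)=2^{-t}$.
2. Compute $w_t=\mathrm{Refine}(x,w_{t-1})$ for $t\le N$, and set $g=\lambda2^N(w_{N-1}-w_N)$.
3. Update $y\leftarrow w_1$ and $z\leftarrow(z+\tau x-2\tau g/\mu)/(1+\tau)$.

To finish, set $x=w_0=y$, refine $q$ times, and output $\hat x=\frac1n\sum_i\mathrm{prox}^{1/\beta}_{F_i^{w_q}}(w_q)$.

**Theorem 3.2.** Suppose Assumption 1 holds, every $f_i$ is $\rho$-almost convex, and $\varepsilon\le1/2$. Algorithm 2 achieves $\mathbb Ef(\hat x)-f_*\le\varepsilon(f(x_0)-f_*)$ in
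$$O\left(\frac{\sqrt{(\rho+\delta)/\mu}}{\log(2+\rho/\delta)}\log\frac1\varepsilon\right)$$
expected rounds. Under Assumption 1 alone, this is $O(\frac{n^{1/4}}{\log n}\sqrt\kappa\log\frac1\varepsilon)$.

For quadratics, an imaginary shift makes every local Hessian stably invertible.

**Proposition 3.3.** If Assumption 1 holds and the $f_i$ are quadratic, the same accuracy is achievable in $O(\sqrt\kappa\log\frac1\varepsilon)$ expected rounds.

The proofs are in Appendix A.

## 4 Lower Bound

### 4.1 Definition of Algorithms

**Definition 4.1.** A $(T,B)$-protocol runs for $T$ rounds. In each round, all nodes simultaneously write $B$ bits each on a shared board. The message of node $i$ is any measurable function of the entire function $f_i$, the earlier messages, and public and private randomness. The output is a function of the board and the public randomness.

A round trip on a star network takes two such rounds.

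### 4.2 The Construction and Results

The objective contains a chain whose last direction must be found. Each client also holds a mirror image of each piece of the chain. The angle between the two starts tiny and doubles at every link. Once they are orthogonal, both continue and split again, so the client sees a binary tree of equally plausible chains. The master holds convex terms that restore convexity of the average.

**Parameters.** Let $n\ge11$, and let $K\ge1$ be an integer. Set
$$c=\frac1{40K},\qquad Z=24K,\qquad\theta_t=2^{t-k-1}\pi\ \ (1\le t\le k),\qquad\eta=\frac{\theta_1c}{1000}.$$
Here $k$ is the least integer with $\theta_1\le c/(Z\sqrt n)$. Note that $\theta_k=\pi/2$. Let $R$ be the least integer with $2^{-R}Z^2\le\eta^2$. Both $k$ and $R$ are $O(\log(nK))$.

For $e>0$, define $\phi_e$ by $\phi_e(0)=\phi_e'(0)=0$ and $\phi_e''(s)=\min\{1,(|s|/e-1)_+\}$. This convex function vanishes on $[-e,e]$, and
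$$|\phi_e'(s)|\le|s|,\qquad\phi_e(s)\ge\tfrac12(|s|-2e)_+^2,\qquad\phi_e''(s)=1\text{ and }\phi_e'(s)\ge\tfrac s2\text{ for }s\ge4e.\tag2$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1/3]$ and $\chi(1-s)=1-\chi(s)$.

**Mirrors.** Let $E$ be the orthogonal sum of a line with unit vector $u$ and of spaces $E_{i,j}$ of dimension $(n-2)^j$, for clients $i$ and $0\le j\le R$. Let the unit vector $w_i$ span $E_{i,0}$, and let $P_{i,j}$ project onto $E_{i,j}$. Put
$$N_i(v)=\sum_{j=0}^R2^{-j}\|P_{i,j}v\|^2.$$
Choose an orthogonal involution $\Sigma_{i,t}$ of $E$ that acts as follows.

- It maps $u\mapsto\cos\theta_t\,u+\sin\theta_t\,w_i$ and $w_i\mapsto\sin\theta_t\,u-\cos\theta_t\,w_i$.
- For $1\le j\le R$, it exchanges $E_{i,j}$ with $\bigoplus_{i'\ne i}E_{i',j-1}$. These spaces have equal dimension.
- It fixes $E_{i',R}$ pointwise for $i'\ne i$.

Identify $\mathbb R\times E^k$ with $\mathbb R^D$, and write its points in blocks as $y=(y_0,\dots,y_k)$. Set $\Sigma_i=1\oplus\Sigma_{i,1}\oplus\dots\oplus\Sigma_{i,k}$ and $y^\circ=(1,u,\dots,u)$.

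**Links.** Let $a_0(y)=y_0$, $a_t(y)=\langle u,y_t\rangle$, and $s_t=a_t-a_{t+1}$. For $1\le t<k$, define
$$A_{i,t}(y)=N_i(y_t)+N_i(y_{t+1}),\qquad\chi_{i,t}(y)=\chi\Big(\frac{A_{i,t}(y)}{A_{i,t}(y)+A_{i,t}(\Sigma_iy)}\Big),$$
with $0/0=1/2$. Put $\chi_{i,0}=1/2$. For $0\le t<k$, client $i$ uses the link
$$\ell_{i,t}(y)=(1-\chi_{i,t}(y))\,\phi_c(s_t(y))+\chi_{i,t}(y)\,\phi_c(s_t(\Sigma_iy)).$$
For $1\le t<k$, the master uses $\psi_t=\phi_\eta\circ r_t$, where
$$r_t(y)=|y|_t-\frac{\theta_t(a_t+a_{t+1})}{\sqrt2},\qquad|y|_t^2=\theta_t^2(a_t^2+a_{t+1}^2)+\|y_t^\perp\|^2+\|y_{t+1}^\perp\|^2,$$
and $\perp$ denotes the component orthogonal to $u$.

**Lemma 4.2.** There is a universal constant $C_1$ with the following properties. The functions $\ell_{i,t}$ and $\psi_t$ are nonnegative and $C^2$, depend only on $(y_t,y_{t+1})$, and have Hessian norm at most $C_1$. Moreover:

1. $\ell_{i,t}\circ\Sigma_i=\ell_{i,t}$.
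2. All these functions vanish on the open balls of radius $\eta/2$ around $0$ and $y^\circ$.
3. $\ell_{i,0}$ is convex, and $\|\nabla^2(\ell_{i,0}-\phi_c\circ s_0)(y)\|\le C_1/\sqrt n$ for $\|y\|\le Z$.
4. If $t\ge1$ and $\|y\|\le Z$, all but at most six clients have $\ell_{i,t}=\phi_c\circ s_t$ near $y$.
5. If $t\ge1$ and $\|y\|\le Z$, then $\nabla^2(C_1\psi_t+\sum_{i\in I}\ell_{i,t})(y)\succeq0$ for every set $I$ of clients.

**Random inputs.** A *frame* is a $d\times D$ matrix with orthonormal columns. Fix an integer $h$ with $2^h\ge3n$. We define distributions $\mathcal D_r$ under which each client receives a binary tree labelled by frames.

Under $\mathcal D_0$, every node receives the same Haar-distributed frame, which we call true. To sample from $\mathcal D_r$, proceed as follows.

1. Draw independent Haar frames $U_0,\dots,U_{h-1}$. For each client $i$, draw an independent uniform word $\sigma_i\in\{0,1\}^h$.
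2. Label the words of length less than $h$ for client $i$. The prefix of $\sigma_i$ of length $l$ gets $U_l\Sigma_i^{\sigma_{i,l+1}}$, and every other word gets a fresh Haar frame. Call this labelling $V_i$. Let $\mathcal T$ denote everything drawn so far.
3. Draw $2^h(1+2(n-1)2^h)$ independent samples from $\mathcal D_{r-1}$. One is called $I^*$. For each client $i$, word $\omega\in\{0,1\}^h$ and bit $b$, one is the *candidate* $I_{i,\omega,b}$. The rest are *padding*.
4. Client $i$ receives $V_i$ with a subtree attached at each $\omega\in\{0,1\}^h$. At $\omega=\sigma_i$, this is its input in $I^*$. Elsewhere, it is its input in $I_{i,\omega,b_{i,\omega}}$, for a fresh uniform bit $b_{i,\omega}$.
5. The master receives $\mathcal T$ and its inputs in all the samples of step 3, listed in uniformly random order.

Let $\mathcal U$ be the collection of all independent Haar frames drawn, recursively. The master knows this collection. The *true* frames are $U_0,\dots,U_{h-1}$, followed by those of $I^*$. Every other frame occurs in at most one client's tree, possibly multiplied by that client's $\Sigma_i$.

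**The functions.** Take a sample from $\mathcal D_T$, and write $V_{i,\omega}$ for the labels of client $i$'s whole tree. Define
$$H_1(x)=C_1\sum_{U\in\mathcal U}\sum_{t=1}^{k-1}\psi_t(U^\top x),$$
$$H_i(x)=\sum_\omega\sum_{t=0}^{k-1}\ell_{i,t}(V_{i,\omega}^\top x)+\sum_{\omega\text{ not a leaf}}\ \sum_{b\in\{0,1\}}\phi_c\big(a_k(\Sigma_i^bV_{i,\omega}^\top x)-a_0(V_{i,\omega b}^\top x)\big).$$
We call the terms of the last sum *exit links*.

List the functionals $a_0(U^\top x),\dots,a_k(U^\top x)$ over the true frames in order, and write them as $\langle p_1,x\rangle,\dots,\langle p_J,x\rangle$. Here $J=(Th+1)(k+1)$. Every node knows $p_1$. With $\zeta(x)=1-\chi(\|x\|/Z)$, set
$$f_i(x)=L\big[\zeta(x)H_i(x)+C_2\phi_{2K}(\|x\|)\big]+\frac\mu2\|x\|^2-\mu J\langle p_1,x\rangle.\tag3$$
Each $f_i$ is determined by the input of node $i$.

Put $Q=\lceil9Z^2/\eta^2\rceil$ and $Q'=(n+2)Q$. Let $\mathcal E$ be the event that $\|U^\top U'\|\le1/Q'$ for all distinct $U,U'\in\mathcal U$.

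**Proposition 4.3.** There are universal constants $C_2,C_3$ such that the following hold on $\mathcal E$ whenever $J\le K$ and $30\mu K^2\le L$.

1. The $f_i$ have the same gradient at $0$, satisfy $\|\nabla^2f_i\|\le C_3L$, and satisfy $(C_3L/\sqrt n)$-AveSS.
2. The average $f$ is $\mu$-strongly convex.
3. If $f(x)-f_*\le\frac12(f(0)-f_*)$, then
$$\|x\|\le2K\quad\text{and}\quad\langle p_J,x\rangle\ge1/10.\tag4$$

**Lemma 4.4.** On inputs from $\mathcal D_T$, the output of any $(T,B)$-protocol satisfies (4) with probability at most $400K^2/d+2nT\sqrt{B2^{-h}}$.

Let $\mathcal H(\rho,\mu)$ be the class of instances of (1) in which $f$ is $\mu$-strongly convex and the $f_i$ are $C^2$, have equal gradients at $0$, satisfy $\|\nabla^2f_i\|\le\rho$, and satisfy $(\rho/\sqrt n)$-AveSS.

**Theorem 4.5.** There is a universal constant $c_0>0$ such that the following holds. Let $n\ge11$, $\rho\ge\mu>0$ and $\Lambda=\log(n\rho/\mu)$. There is $d_0\le e^{C\Lambda\log n}$ such that, for all $d\ge d_0$ and $B\ge1$, any $(T,B)$-protocol that achieves
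$$f(\hat x)-f_*\le\tfrac12(f(0)-f_*)$$
with probability at least $1/2$ on every instance in $\mathcal H(\rho,\mu)$ has
$$T+1\ge\frac{c_0\sqrt{\rho/\mu}}{\Lambda(\Lambda+\log B)}.$$
In particular, take $\rho=\sqrt n\delta$, $d=d_0$ and $B=d^{O(1)}$. Then Assumption 1 holds for these instances, and $T+1=\Omega(n^{1/4}\sqrt\kappa/\log^3(n\kappa))$.

The proofs are in Appendix B.

**Remark 4.6.** The bound is also nearly attained with finite messages. On $\mathcal H(\rho,\mu)$, Nesterov's method [12] reduces the gap by a factor $4$ in $T=O(\sqrt{\rho/\mu})$ rounds. Each iteration is an $O(1)$-Lipschitz map, so rounding gradients to accuracy $2^{-CT}\|\nabla f(0)\|$ still halves the gap. This takes $O(d(T+\log d))$ bits per message. On this class, similarity and unlimited computation together save only logarithmic factors over plain accelerated gradient descent.

## 5 Conclusion

Under AveSS, dropping component convexity multiplies the round complexity by $n^{1/4}$ up to logarithms, whatever the nodes compute or encode. Our lower bound is for constant accuracy and quasi-polynomial dimension. We leave open the exact logarithmic factors, including $\log(1/\varepsilon)$, and whether polynomial dimension suffices.

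## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $G=f+\frac\lambda2\|\cdot-x\|^2$ and $r=\|w-p\|$. Let $y_t$ be the iterates of step 2 with $G$ in place of $G_i$. Write $v_t$ and $v_{i,t}$ for the corresponding arguments of the proximal maps.

Put $\alpha_t=\frac2{t+2}$ and $z_t=y_{t-1}+\frac{t+1}2(y_t-y_{t-1})$. Then $v_t=(1-\alpha_t)y_t+\alpha_tz_t$ and $y_{t+1}=(1-\alpha_t)y_t+\alpha_tz_{t+1}$. The proximal inequality at $(1-\alpha_t)y_t+\alpha_tp$ gives
$$G(y_{t+1})-G(p)\le(1-\alpha_t)(G(y_t)-G(p))+\tfrac{\beta\alpha_t^2}2\big(\|z_t-p\|^2-\|z_{t+1}-p\|^2\big).$$
Dividing by $\beta\alpha_t^2/2$ and telescoping yields, for $t\ge1$,
$$\tfrac{(t+1)^2}{2\beta}(G(y_t)-G(p))+\|z_t-p\|^2\le r^2.$$
Thus $\|y_t-p\|\le r$ and $\|y_t-w\|\le2r$ for all $t$. Since $G$ is $\lambda$-strongly convex, also $\|y_q-p\|\le r/8$.

Each local proximal objective is $\beta/2$-strongly convex. Evaluating its gradient at $y_{t+1}$ gives
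$$\|y_{i,t+1}-y_{t+1}\|\le2\|v_{i,t}-v_t\|+\tfrac2\beta\|\nabla(G_i-G)(y_{t+1})\|.$$
Let $e_t^2=\frac1n\sum_i\|y_{i,t}-y_t\|^2$. By AveSS, $e_{t+1}\le4e_t+2e_{t-1}+4\delta r/\beta$, with $e_{-1}=e_0=0$. Induction gives $e_q\le6^q\delta r/\beta\le r/8$. The triangle inequality finishes the proof. ∎

### A.2 Proof of Theorem 3.2

Let $M(x)=\min_y\{f(y)+\frac\lambda2\|y-x\|^2\}$. This Moreau envelope satisfies $M\le f$, has minimum $f_*$ at $x_*$, and has gradient $\lambda(x-p)$. It is $\mu/2$-strongly convex because $\lambda\ge\mu$.

Consider one iteration, mark updated points by $+$, and put $r=\|x-p\|$. Lemma 3.1 gives $\|w_t-p\|\le4^{-t}r$. Therefore
$$\mathbb Eg=\nabla M(x),\qquad\|g\|\le\tfrac52\lambda r,\qquad M(y^+)\le f(p)+\tfrac\lambda2\|w_1-p\|^2\le M(x)-\tfrac{15}{32}\lambda r^2.$$
The point $z^+$ minimizes $\Psi(v)=\frac\mu4\|v-z\|^2+\tau\langle g,v-x\rangle+\frac{\tau\mu}4\|v-x\|^2$, so
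$$\Psi(x_*)=\Psi(z^+)+\tfrac{(1+\tau)\mu}4\|z^+-x_*\|^2.$$
Strong convexity gives $\mathbb E\Psi(x_*)\le\frac\mu4\|z-x_*\|^2-\tau(M(x)-f_*)$. Since $\tau(z-x)=x-y$,
$$\mathbb E\Psi(z^+)\ge\langle\nabla M(x),x-y\rangle-\tfrac{\tau^2}\mu\mathbb E\|g\|^2\ge M(x)-M(y)-\tfrac{25}{64}\lambda r^2.$$
Hence $\Phi=M(y)-f_*+\frac\mu4\|z-x_*\|^2$ satisfies $(1+\tau)\mathbb E\Phi^+\le\Phi$. Initially $\Phi\le2(f(x_0)-f_*)$, so the final $y$ has $\mathbb EM(y)-f_*\le\varepsilon(f(x_0)-f_*)$.

For the finishing step, write $w=w_q$. Let $u_i$ be the local proximal points, and put $\sigma^2=\frac1n\sum_i\|u_i-\hat x\|^2$. The $F_i^w$ average to $f$. Optimality of $u_i$, almost convexity and AveSS give
$$\begin{aligned}f(p)+\tfrac\beta2\|p-w\|^2&\ge\frac1n\sum_i\Big[F_i^w(u_i)+\tfrac\beta2\|u_i-w\|^2\Big]\\&\ge f(\hat x)-\delta\sigma\|\hat x-w\|-\tfrac\rho2\sigma^2+\tfrac\beta2(\sigma^2+\|\hat x-w\|^2)\ge f(\hat x).\end{aligned}$$
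Since $16^{-q}\beta\le\lambda$, the left side is at most $M(y)$.

Each iteration takes four rounds in expectation. The finishing step takes $O(q)=O(\sqrt{\lambda/\mu})$ rounds. Finally, $q+1=\Theta(\log(2+\rho/\delta))$. ∎

### A.3 Proof of Proposition 3.3

Let $A_i=\nabla^2f_i$, $A=\nabla^2f$, $\nu=8\delta$ and $\lambda=64\delta$. Define $G,p$ as in A.1. Replace Refine by
$$w^+=w-\frac1n\sum_i\mathrm{Re}\,h_i,\qquad h_i=(A_i+\lambda-\nu\sqrt{-1})^{-1}\nabla G(w).$$
Put $e=w-p$, and define $h$ like $h_i$ with $A$ in place of $A_i$. Since $\nabla G(w)=(A+\lambda)e$, we have $\|h\|\le\|e\|$ and $\|h-e\|\le\|e\|/8$. Each $A_i$ is symmetric, so the resolvent identity gives $\|h_i-h\|\le\|(A_i-A)h\|/\nu$. By AveSS, the root mean square of these errors is at most $\|e\|/8$. Thus Lemma 3.1 holds, and so does the analysis of the loop in A.2.

To finish, output $w^+$ computed from $w=x=y$. The dual form of AveSS is $\|\frac1n\sum_i(A_i-A)h_i\|\le\delta(\frac1n\sum_i\|h_i\|^2)^{1/2}$. Averaging the equations defining the $h_i$ therefore gives $\|\nabla G(w^+)\|\le\frac98(\nu+\delta)\|e\|$. Hence $G(w^+)\le M(y)+\lambda\|e\|^2/64$. Since $\|w^+-x\|\ge\frac34\|e\|$, we obtain $f(w^+)\le M(y)$. ∎

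## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4.2

Replacing $y$ by $\Sigma_iy$ replaces $\chi_{i,t}$ by $1-\chi_{i,t}$ and exchanges the two $\phi_c$ terms. This proves claim 1.

The link $\ell_{i,0}$ is an average of two convex functions. The functionals $s_0$ and $s_0\circ\Sigma_i$ differ by at most $\theta_1$ in norm, and $\phi_c''$ is $1/c$-Lipschitz. The Hessian difference in claim 3 is thus at most $C\theta_1(1+Z/c)\le C/\sqrt n$.

Now fix $1\le t<k$. Abbreviate $\theta=\theta_t\le\pi/4$, $s=s_t$, $s'=s_t\circ\Sigma_i$, $A_i=A_{i,t}$ and $A_i'=A_i\circ\Sigma_i$. Put $a=(a_t,a_{t+1})$ and $b=(\langle w_i,y_t\rangle,\langle w_i,y_{t+1}\rangle)$. The definition of the mirror gives, for $v\in E$,
$$N_i(\Sigma_{i,t}v)=\langle\sin\theta_t\,u-\cos\theta_t\,w_i,v\rangle^2+\frac12\sum_{i'\ne i}\Big(N_{i'}(v)-2^{-R}\|P_{i',R}v\|^2\Big).\tag5$$
Every summand is nonnegative, and the same identity holds for $t+1$.

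**Where a client deviates.** Define the closed set
$$\Omega_i=\{y:\ A_i'\le2A_i,\ \max(|s|,|s'|)\ge c\}.$$
Outside $\Omega_i$ we have $\ell_{i,t}=\phi_c\circ s$. For $y\in\Omega_i$, put $\alpha=\sqrt{A_i(y)}$. Then $\|b\|\le\alpha$, and (5) gives $\sin\theta\,\|a\|\le\sqrt{A_i'}+\|b\|\le(\sqrt2+1)\alpha$. Consequently
$$\theta\|a\|\le4\alpha,\qquad|s|,|s'|\le6\alpha/\theta,\qquad\alpha\ge\theta c/6.\tag6$$
The denominator in $\chi_{i,t}$ is therefore positive near $\Omega_i$, so $\ell_{i,t}$ is $C^2$.

**Few clients deviate at one point.** Let $\|y\|\le Z$, and suppose $I=\{i:y\in\Omega_i\}$ is nonempty. Choose $i\in I$ with the least $A_i(y)$. By (6), $2^{-R}Z^2\le\eta^2\le A_i$. Hence (5) gives
$$2A_i\ge A_i'\ge\tfrac12(|I|-1)A_i-\tfrac12A_i.$$
So $|I|\le6$, which proves claim 4.

**Curvature of a link.** Let $y\in\Omega_i$, and let $\partial$ denote differentiation in a direction $v\in\mathbb R^D$. The positive semidefinite forms $A_i,A_i'$ are bounded by $C|\cdot|_t^2$, and their sum at $y$ lies in $[\alpha^2,3\alpha^2]$. By Cauchy–Schwarz and the chain rule,
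$$|\partial\chi_{i,t}|\le C|v|_t/\alpha,\qquad|\partial^2\chi_{i,t}|\le C|v|_t^2/\alpha^2.$$
At every point, $|s'-s|\le C(\theta^2\|a\|+\theta\|b\|)$. Thus $|(s'-s)(y)|\le C\theta\alpha$ and $|(s'-s)(v)|\le C\theta|v|_t$. Also $|s(v)|\le C|v|_t/\theta$. For $\Delta=\phi_c\circ s'-\phi_c\circ s$, (2) and (6) now give $|\Delta|\le C\alpha^2$ and $|\partial\Delta|\le C\alpha|v|_t$. Since
$$\partial^2\ell_{i,t}=(1-\chi_{i,t})\phi_c''(s)s(v)^2+\chi_{i,t}\phi_c''(s')s'(v)^2+2\,\partial\chi_{i,t}\,\partial\Delta+\Delta\,\partial^2\chi_{i,t},$$
we conclude that, on $\Omega_i$,
$$-C|v|_t^2\le\partial^2\ell_{i,t}\le C\|v\|^2.\tag7$$

**Curvature of the master's term.** In the coordinates $\xi=(\theta a,y_t^\perp,y_{t+1}^\perp)$, we have $r_t=\|\xi\|-\langle\nu,\xi\rangle$ for a unit vector $\nu$. Thus $0\le r_t\le2\|\xi\|$, so $\psi_t$ vanishes near $\xi=0$ and is $C^2$.

Let $\hat\xi=\xi/\|\xi\|$. Write the image of $v$ in these coordinates as $\gamma\hat\xi+v'$ with $v'\perp\hat\xi$, so that $|v|_t^2=\gamma^2+\|v'\|^2$. Then
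$$\partial^2\psi_t=\phi_\eta''(r_t)\Big(\frac{\gamma r_t}{\|\xi\|}-\langle\nu,v'\rangle\Big)^2+\frac{\phi_\eta'(r_t)}{\|\xi\|}\|v'\|^2,$$
which lies in $[0,C\|v\|^2]$.

On $\Omega_i$, we have $\|(y_t^\perp,y_{t+1}^\perp)\|\ge\alpha\ge\theta\|a\|/4$. Hence
$$r_t\ge(1-4/\sqrt{17})\|\xi\|\ge\|\xi\|/34\ge\theta c/204\ge4\eta.$$
By (2), the second term of $\partial^2\psi_t$ is then at least $\|v'\|^2/68$, and the first has coefficient $1$. Together they bound $\gamma^2$ as well, so $|v|_t^2\le C\,\partial^2\psi_t$ on $\Omega_i$.

At most six links have negative curvature at $y$, and each obeys (7). This proves claim 5 for large $C_1$.

**Vanishing.** Let $y$ lie in either ball of claim 2. Then $|s_t|<c$ for all $t$. For $t\ge1$, we have $\sqrt{A_i}<\eta/2$, so $y\notin\Omega_i$ by (6). For $t=0$, we have $|s_0(\Sigma_iy)|\le1-\cos\theta_1+\eta<c$. Finally, $r_t$ is $2$-Lipschitz and vanishes at both centres, so $r_t<\eta$. ∎

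### B.2 Proof of Proposition 4.3

Let $F(x)=\sum_{j<J}\phi_c(\langle p_j-p_{j+1},x\rangle)$ be the true chain. We first show that, for $\|x\|\le Z$,
$$\|\nabla^2H_i\|\le C,\qquad\sum_{i=1}^n\|\nabla^2(H_i-F)v\|^2\le C\|v\|^2,\qquad\sum_{i=1}^n\nabla^2H_i\succeq0.\tag8$$

**Independent coordinates.** Temporarily regard the vectors $y^U=U^\top x$, for $U\in\mathcal U$, as independent variables of norm at most $Z$. By Lemma 4.2(1), the labels $U$ and $U\Sigma_i$ give the same links $\ell_{i,t}(y^U)$. At a true frame, the exit link to the true child uses $a_k(y^U)$. The other exit link uses $a_k(\Sigma_iy^U)=\langle w_i,y_k^U\rangle$.

Each term involves two blocks, and each block occurs in at most three terms of a given node. This gives the first bound in (8), the same bound for $F$, and hence the master's contribution to the second bound.

For a client, $H_i-F$ consists of three kinds of terms.

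- Differences $\ell_{i,t}-\phi_c\circ s_t$ with $t\ge1$ on true frames. Each has a nonzero Hessian for at most six clients.
- Differences with $t=0$ on true frames. Each has Hessian norm at most $C_1/\sqrt n$.
- Terms that depend only on the client's other frames and on the coordinates $\langle w_i,y_k^U\rangle$ of true frames. For different clients, these variables span orthogonal subspaces.

By Cauchy–Schwarz within each block, each kind contributes at most $C\|v\|^2$ to the sum over clients. This gives the second bound. The third follows from Lemma 4.2(5), applied to each frame, because the links $\ell_{i,0}$ and the exit links are convex.

**Returning to $\mathbb R^d$.** Positive semidefiniteness survives any linear substitution. For the other two bounds, let $W$ be the concatenation of any set of at most $Q'$ frames. On $\mathcal E$, we have $\|W\|^2=\|W^\top W\|\le2$.

Call $U$ *large* if $\|U^\top x\|\ge\eta/2$. There are fewer than $Q$ large frames, since otherwise $Q\eta^2/4\le2Z^2$. A term involving no large frame vanishes near the current point, and each frame shares terms with at most $n+1$ others. All the Hessians above therefore involve one common set of at most $Q'$ frames. Substituting $W^\top x$ for their variables changes the bounds by a constant factor. This proves (8).

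**Claims 1 and 2.** The functions $G_i=H_i-F$ vanish near $0$. Integrating (8) along a ray gives $\sum_i\|\nabla G_i\|^2\le CZ^2$ and $\sum_iG_i^2\le CZ^4$ on the ball of radius $Z$. The cutoff $\zeta$ is supported inside this ball, with $\|\nabla\zeta\|\le C/Z$ and $\|\nabla^2\zeta\|\le C/Z^2$. The product rule gives
$$\sum_i\|\nabla^2(\zeta G_i)v\|^2\le C\|v\|^2\quad\text{on all of }\mathbb R^d.$$
In the same way, $\|\nabla^2(\zeta H_i)\|\le C$. The mean square deviation from the average is at most that from any common vector, so AveSS holds with constant $CL/\sqrt n$. Also $\nabla f_i(0)=-\mu Jp_1$. This proves claim 1.

For $\|x\|<Z/3$, we have $\zeta=1$, and (8) gives $\nabla^2f\succeq\mu I$. For $\|x\|\ge Z/3=8K$, the Hessian of $\phi_{2K}(\|x\|)$ is at least $I/2$ by (2). A large enough $C_2$ therefore gives claim 2.

**Claim 3.** Let $x^\circ=\sum_jp_j=\sum_{U\text{ true}}Uy^\circ$. On $\mathcal E$, the vector $U^\top x^\circ$ is within $K/Q'<\eta/2$ of $y^\circ$ for true $U$, and within the same distance of $0$ otherwise. All exit links vanish at $x^\circ$, and so do the other terms of every $H_i$, by Lemma 4.2(2).

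Moreover, $|\langle p_j,x^\circ\rangle-1|\le\eta$, so $\|x^\circ\|^2\le(1+\eta)J$. Hence $f_*\le f(x^\circ)\le-\frac25\mu J$. Since $f(0)=0$, any $x$ that halves the gap has $f(x)\le-\mu J/5$.

The bracket in (3) is nonnegative, so $f(x)<0$ forces $\|x\|\le2J\le2K$. There $\zeta=1$. Since $n\ge11$, Lemma 4.2(4) and the inequality $\ell_{i,0}\ge\frac12\phi_c\circ s_0$ give $\frac1n\sum_iH_i\ge F/3$.

Put $e=\langle p_1-p_J,x\rangle-1/20$. Jensen's inequality and (2) give $F(x)\ge e_+^2/(2J)$. Using $30\mu J^2\le L$,
$$f(x)\ge\frac{Le_+^2}{6J}-\mu J\Big(e+\frac1{20}+\langle p_J,x\rangle\Big)\ge-\mu J\Big(\frac1{10}+\langle p_J,x\rangle\Big).$$
Thus $\langle p_J,x\rangle\ge1/10$. ∎

### B.3 Proof of Lemma 4.4

We let messages depend on a node's whole input, which determines its function. Let $\pi_r$ be the supremum, over $(r,B)$-protocols on $\mathcal D_r$, of the probability that (4) holds for the last true direction. For $r=0$, this direction is uniform on the sphere and independent of the output. Markov's inequality gives $\pi_0\le400K^2/d$. It remains to prove
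$$\pi_r\le\pi_{r-1}+2n\sqrt{B2^{-h}}.$$

By averaging, consider a deterministic protocol, with first messages $M_1,\dots,M_n$. Let $\mathcal P$ consist of $\mathcal T$, all candidates, and the positions of $I^*$ and of the candidates in the master's list. Then $\mathcal P$ is independent of $I^*$.

Let $X_i^*$ be node $i$'s input in $I^*$. Its full input is determined by $\mathcal P$, $X_i^*$ and a *private part*: the bits $b_{i,\omega}$ for a client, and the padding for the master. The private parts are independent of each other and of $(\mathcal P,I^*)$. We will find laws $\nu_i$, depending only on $\mathcal P$, such that
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(M_i\mid\mathcal P,X_i^*),\nu_i\big)\le2\sqrt{B2^{-h}}.\tag9$$
We use Pinsker's inequality and the fact that $\sum_jI(M;Y_j)\le B\ln2$ when the $Y_j$ are independent and $M$ has $B$ bits.

**The master.** Its list $Y$ has i.i.d. entries and is independent of $\mathcal T$ and of the revealed positions. The set $S$ of these positions is distributed as a uniform cell of a random partition into $2^h$ equal cells. Hence $I(M_1;Y_S\mid\mathcal T,S)\le2^{-h}B\ln2$. The law of $M_1$ given $(\mathcal P,X_1^*)$ equals its law given $(\mathcal T,S,Y_S)$. So (9) holds with $\nu_1=\mathrm{Law}(M_1\mid\mathcal T)$.

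**A client.** Haar measure is invariant under right multiplication by $\Sigma_i$. Therefore $V_i$ is independent of $\sigma_i$.

Write $X_{\omega,b}$ for client $i$'s input in $I_{i,\omega,b}$, and fix $V_i$ and all these inputs. Let $\Gamma_\omega(X)$ be the law of its message when slot $\omega$ holds $X$ and every other slot holds a uniform choice of its two candidates. Then
$$\mathrm{Law}(M_i\mid\mathcal P,X_i^*)=\Gamma_{\sigma_i}(X_i^*).$$
Take $\nu_i=\Gamma_{\sigma_i}(X_{\sigma_i,0})$.

The word $\sigma_i$ is uniform and independent of $V_i$, the candidates and $X_i^*$. The kernel $\Gamma_\omega$ does not depend on the candidates of slot $\omega$, and $X_i^*,X_{\omega,0},X_{\omega,1}$ are i.i.d. Thus the left side of (9) equals
$$\mathbb E\,2^{-h}\sum_\omega t_\omega,\qquad t_\omega=\mathrm{TV}\big(\Gamma_\omega(X_{\omega,1}),\Gamma_\omega(X_{\omega,0})\big).$$
Let $M'$ be the message when every slot $\omega$ holds $X_{\omega,b_\omega}$, for independent uniform bits $b_\omega$. With $V_i$ and the candidates fixed, Pinsker's inequality gives $t_\omega^2\le2I(M';b_\omega)$. Hence $\sum_\omega t_\omega^2\le2B\ln2$, and Cauchy–Schwarz proves (9).

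**Removing the round.** Given an input $I^*\sim\mathcal D_{r-1}$, the nodes publicly sample $\mathcal P$ and independent messages $M_i\sim\nu_i$. Node $i$ samples its private part conditionally on $(\mathcal P,X_i^*,M_i)$, or arbitrarily if that message is impossible. They then run rounds $2,\dots,r$ of the original protocol.

Given $(\mathcal P,I^*)$, the original and simulated laws of the messages and private parts are both products over the nodes. Their $i$-th factors differ only in the marginal of $M_i$. By (9), the two experiments are within $2n\sqrt{B2^{-h}}$ in total variation. The full instance and $I^*$ have the same last true direction, which proves the recursion. ∎

### B.4 Proof of Theorem 4.5

Set
$$L=\rho/C_3,\qquad K=\big\lfloor\sqrt{L/(30\mu)}\big\rfloor,\qquad h=\lceil\log_2(400n^2K^2B)\rceil.$$
We may assume $K\ge1$, since otherwise the claim is trivial for small $c_0$. Then $K=\Theta(\sqrt{\rho/\mu})$, $k=O(\Lambda)$ and $h=O(\Lambda+\log B)$.

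Suppose the claimed bound fails. For small enough $c_0$, we then have $J\le(T+1)h(k+1)\le K$.

Each level of the recursion multiplies the number of frames by at most $3n4^h\le8^h$. Hence $|\mathcal U|\le8^{hT}\le8^K$. An entry of $U^\top U'$ exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$. A union bound with $t=1/(DQ')$ gives $\mathbb P(\mathcal E)\ge9/10$ whenever
$$d\ge d_0:=\big\lceil C(DQ')^2(K+\log D)\big\rceil.$$
This $d_0$ does not depend on $B$ or $T$. Since $D\le n^{O(R)}$ and $Q'\le(nK)^{O(1)}$, it satisfies $\log d_0=O(\Lambda\log n)$.

By Proposition 4.3, the instance (3) belongs to $\mathcal H(\rho,\mu)$ on $\mathcal E$. The output of the protocol therefore satisfies (4) with probability at least $9/20$. Lemma 4.4 bounds this probability by $1/10+1/10$, a contradiction. ∎
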